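\documentclass[reqno,12pt]{amsart}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\let\hat\widehat

\title[The cost of one projection per sample]{The Cost of One Projection per Sample in Learning Erd\H{o}s--R\'enyi Networks from Gaussian Free Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Fourier analytic estimator of Ghosh, Mukherjee, Tran and Gangopadhyay learns a network from samples of its Gaussian Free Field. For dense Erd\H{o}s--R\'enyi graphs on $d$ vertices, its guarantee requires about $d^4\log d$ samples. The underlying statistic reads only one linear projection of each sample, and we determine what this restriction costs. Let the graph be $G(d,p)$, with $dp\gg\log d$ and $p$ bounded away from $1$, and let $p$ and the mass $\mu>0$ be known. If $dp$ grows faster than every power of $\log d$, then exact recovery from one \emph{adaptively chosen} projection per sample has a sharp threshold at
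\[
n=d^2(dp+\mu)^2\log(dp),
\]
attained in polynomial time. For smaller degrees the upper bound still holds, and the lower bound holds with $\log(dp/\log d)$ in place of $\log(dp)$. For the isotropic Gaussian projections used by the Fourier statistic, the sample complexity of exact recovery has order $d^2(dp+\mu)^2\sqrt{1+p/\mu}\,\log d$. Thus no estimator built on that statistic recovers a dense random graph exactly from $o(d^4\log d)$ samples, and none has a recovery guarantee that is uniform as $\mu\to0$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Gaussian Free Fields}
A Gaussian Graphical Model records the conditional dependences among Gaussian variables in a graph. In the Gaussian Free Field (GFF), the graph and one scalar determine the whole law. Let $G$ be a graph on $\{1,\dots,d\}$ with adjacency matrix $A$, degrees $D_i$ and Laplacian $L=\diag(D_i)-A$. The GFF of mass $\mu>0$ is
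\[
X\sim\N(0,\Sigma),\qquad \Sigma=(L+\mu I)^{-1}.
\]
The problem is to reconstruct $G$ from independent copies $X_1,\dots,X_n$. A small mass makes the model ill-conditioned, because the variance along the constant vector is $1/\mu$.

\subsection{Learning networks from a Fourier statistic}
Ghosh, Mukherjee, Tran and Gangopadhyay \cite{GMTG} draw independent auxiliary vectors $Y_k\sim\N(0,\eta I)$ and estimate $\Sigma^{-1}$ from the function
\begin{equation}\label{eq:phi}
\varphi_n(u)=\frac1n\sum_{k=1}^n\exp\bigl(\mathrm{i}\langle Y_k,X_k+u\rangle\bigr),\qquad u\in\mathbb{R}^d.
\end{equation}
For $G\sim G(d,p)$ and $\eta\asymp p$, their Theorem 4.1 (in the numbering of the arXiv version) asserts that, with high probability,
\begin{equation}\label{eq:source}
\frac1d\bigl\|\hat{\Sigma^{-1}}-\Sigma^{-1}\bigr\|_F\le C\sqrt{\frac{d^4\log d}{p^4n}}
\qquad\text{whenever}\qquad n>\frac{d^6\log d}{(d-1)^2p^2}.
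\end{equation}
They propose modifying the method to obtain better rates.

The sample $X_k$ enters \eqref{eq:phi} only through the number $\langle Y_k,X_k\rangle$. We call a linear functional applied to a sample a \emph{probe}. One could process $\varphi_n$ differently, change the law of $Y_k$, or choose each $Y_k$ in the light of earlier readings. All these modifications still use one probe per sample. We ask how well the best of them can do.

\subsection{A survey of related estimation problems}

\subsubsection{Fully observed samples}
Wang, Wainwright and Ramchandran \cite{WWR} proved information theoretic lower bounds for Gaussian graph selection. Kelner, Koehler, Meka and Moitra \cite{KKMM} showed that $O(\kappa^{-2}\log d)$ samples suffice for attractive models whose edges have partial correlation at least $\kappa$. For our random graphs this gives $O((dp+\mu)^2\log d)$ fully observed samples.

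\subsubsection{Random projections}
The closest work is that of Azizyan, Krishnamurthy and Singh \cite{AKS}. They project each sample on an independent, uniformly random subspace of dimension $\ell$. They find the minimax rates of covariance estimation up to logarithmic factors, and show that the effective sample size is $n\ell^2/d^2$. Cai and Zhang \cite{CZ} treat rank-one projections and spiked covariances. Together with \cite{KKMM}, these results suggest the polynomial factor $d^2(dp+\mu)^2$ in our bounds. They do not give a lower bound for adaptive probes or for a random Laplacian, and they do not locate a threshold.

\subsubsection{Adaptive sensing}
Limits on the adaptive recovery of a sparse mean vector were proved by Arias-Castro, Cand\`es and Davenport \cite{ACD} and by Castro \cite{Castro}. In \cite{Castro}, support recovery is governed by the logarithm of the size of the support. The analogous quantity here would be $\log(d^2p)$. Our threshold has $\log(dp)$ instead, because degrees are cheap to measure and can be used to locate errors. The screening and retesting in our algorithm follow Haupt, Castro and Nowak \cite{HCN} and Malloy and Nowak \cite{MN}.

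\subsubsection{Active learning of graphical models}
Dasarathy, Singh, Balcan and Park \cite{DSBP} let the learner choose which vertices to read, and charge for each vertex read. Scarlett and Cevher \cite{SC} gave worst-case lower bounds in that model and raised the question of random graphs. We count samples and allow arbitrary linear functionals, so our cost model differs from theirs.

\subsection{Our contributions and future directions}
Assume that $dp\gg\log d$, that $p$ is bounded away from $1$, and that $p$ and $\mu$ are known. Put $\Delta=dp+\mu$.

With one probe per sample, we show that $(1+\eps)d^2\Delta^2\log(dp)$ samples suffice for exact recovery. With $(1-\eps)d^2\Delta^2\log(dp/\log d)$ samples, every adaptive scheme makes more than $d\log d$ errors with high probability. These bounds match when $dp$ exceeds every power of $\log d$. For constant $p$ and $\mu=o(d)$, the threshold is $p^2d^4\log d$. A fixed number $\ell$ of probes per sample divides both bounds by $\binom{\ell+1}2$. Below the lower bound we also find the optimal exponential rate of decay of the number of errors.

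For the statistic \eqref{eq:phi} itself, exact recovery requires order $d^2\Delta^2\sqrt{1+p/\mu}\,\log d$ samples, and this order is attained for small $\eta$. It follows that \eqref{eq:source} needs an assumption on the mass.

The main difficulty is the adaptive lower bound. A probe at one vertex responds to all $d-1$ pairs at that vertex, so comparing $G$ with a graph that differs in one pair is too crude. We instead flip many pairs in succession. After each flip we adjust two diagonal entries of the precision matrix, so that the covariance increment has exactly the form of a first-order perturbation. The accumulated adjustments and the drift of this process have a short description, and what remains is a martingale. We then compare with a mixture distribution, a device familiar from \cite{YB,PPV}.

We leave open the exact constant when $dp$ is a power of $\log d$, and the exact threshold when $\ell$ grows with $d$. Our lower bound applies in both cases.

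\section{Learning networks from probes}

Throughout, $d\to\infty$, $G\sim G(d,p)$, and
\begin{equation}\label{eq:H}
\frac{dp}{\log d}\to\infty,\qquad p\le p_0\ \text{ for a fixed }p_0<1,\qquad \mu=\mu_d>0\ \text{ is arbitrary}.
\end{equation}
The learner knows $p$ and $\mu$. We write $\Delta=dp+\mu$ and $t=1/\Delta$, and we abbreviate ``with probability tending to one'' to w.h.p. Graphs are identified with their edge sets, so an estimate $\hat G$ makes $|\hat G\sd G|$ errors. The norm $\|\cdot\|$ is the Euclidean or operator norm. For a pair $e=\{i,j\}$, let $E_e=e_ie_j^\top+e_je_i^\top$.

\subsection{Probing schemes}
An \emph{$\ell$-probe scheme} with $n$ samples works as follows. For $k=1,\dots,n$ it chooses a matrix $V_k\in\mathbb{R}^{d\times\ell}$, using its earlier readings and its own randomness, and then reads $V_k^\top X_k$. At the end it outputs a graph $\hat G$. Its \emph{normalized sample size} is
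\begin{equation}\label{eq:s}
s=\binom{\ell+1}{2}\frac{n}{d^2\Delta^2}.
\end{equation}
Every estimator computed from \eqref{eq:phi} is a $1$-probe scheme.

\subsection{Removing the constant mode}
Let $J=\one\one^\top$ and $P=I-J/d$, and define
\[
\Gamma=\Delta\,(L+\mu I+pJ)^{-1}.
\]
Then $\Gamma\one=\one$, and $\Gamma=\Delta\Sigma$ on $\one^\perp$. Hence
\begin{equation}\label{eq:split}
\Gamma=P\Gamma P+J/d,\qquad \Sigma=tP\Gamma P+J/(d\mu).
\end{equation}
Let $g$ be an independent standard normal variable. The vector $\sqrt\Delta PX+g\one/\sqrt d$ has law $\N(0,\Gamma)$. Conversely, if $\xi\sim\N(0,\Gamma)$, then $\sqrt t P\xi+g\one/\sqrt{d\mu}$ has law $\N(0,\Sigma)$. So $\ell$ probes of either field simulate $\ell$ probes of the other. When the probes may be chosen freely, we work with samples $\xi_k\sim\N(0,\Gamma)$.

\begin{lemma}[Typical graphs]\label{lem:typical}
There is a deterministic $\delta=\delta_d\to0$ such that w.h.p. $\max_i|D_i-dp|\le\delta dp$, $\|\Gamma-I\|\le\delta$, and for all $i\ne j$,
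\[
|\Delta\Gamma_{ij}+p-A_{ij}|\le\delta,\qquad
\Bigl|\Gamma_{ii}-\frac{\Delta}{D_i+\mu+p}-t^2dp(1-p)\Bigr|\le\delta t.
\]
\end{lemma}

We call a graph with these properties \emph{typical}. All asymptotic estimates made conditionally on $G$ are uniform over typical graphs.

\begin{lemma}[Two subroutines]\label{lem:sub}
Let $G$ be typical. With one probe per sample:
\begin{enumerate}
\item[(i)] $O(d\Delta^2\log d)$ samples determine all the degrees w.h.p.;
\item[(ii)] for any pair $e$, $O(\Delta^2)$ samples give a bit that equals $A_e$ with probability at least $3/4$.
\end{enumerate}
\end{lemma}

We call one use of (ii), on fresh samples, a \emph{query}.

\subsection{A three-stage scheme}\label{sec:scheme}
Fix $\ell$ and $\gamma\in(0,1/4)$. In this description $n$ is the number of samples in Stage 1, and $s$ is given by \eqref{eq:s}. The later stages will use only $o(n)$ samples.

To \emph{test} a pair, query it repeatedly and run a walk from $0$ that steps up on the answer $1$ and down on the answer $0$. Stop when the walk reaches
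\[
h_+=\lceil 3s+3\log(1/p)\rceil\qquad\text{or}\qquad -h_-=-\lceil 3s\rceil.
\]
Accept the pair as an edge in the first case, and reject it in the second.

\smallskip\noindent\emph{Stage 1: Gaussian probes.}
Draw matrices $Y_k\in\mathbb{R}^{d\times\ell}$ with independent standard normal entries and read $Z_k=Y_k^\top\xi_k/\sqrt d$. For $i\ne j$ compute
\begin{equation}\label{eq:ahat}
\hat a_{ij}=p+\frac{d\Delta}{\ell(\ell+1)n}\sum_{k=1}^n\Bigl(Y_k\bigl(Z_kZ_k^\top-(1+\nu)I\bigr)Y_k^\top\Bigr)_{ij}
\end{equation}
with $\nu=0$. This is a back-projection estimator of the kind used in \cite{AKS}. The value $\nu=1$ will be needed for the Fourier statistic.

\smallskip\noindent\emph{Stage 2: retesting.}
Reject the pairs with $\hat a_e\le\gamma$. If $p>1/s$, also accept the pairs with $\hat a_e\ge1-\gamma$. Test all the remaining pairs.

\smallskip\noindent\emph{Stage 3: repair using degrees.}
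Learn the degrees by Lemma \ref{lem:sub}. A \emph{sweep} at $i$ tests all $d-1$ pairs containing $i$. While some vertex $i$ has the wrong degree in the current graph, repeat sweeps at $i$ until one accepts exactly $D_i$ pairs, and make these the edges at $i$.

\section{Theoretical guarantees and lower bounds}

\subsection{A lower bound for all adaptive schemes}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:H} and fix $\eps\in(0,1)$. Let the integers $\ell=\ell_d$ and $m=m_d$ satisfy $1\le\ell\le d$, $m\ge d\log d$ and $m=o(d^2p)$. If
\[
s\le(1-\eps)\log\frac{d^2p}{m},
\]
then $\PP(|\hat G\sd G|\le m)\to0$, uniformly over all $\ell$-probe schemes.
\end{theorem}

\subsection{Guarantees for the three-stage scheme}
We need a tail bound for several entries of \eqref{eq:ahat} at once, with the correct constant in the exponent.

\begin{lemma}[Concentration of $\hat a$]\label{lem:conc}
Fix $\ell$, $\nu\in\{0,1\}$ and $x>0$, and let $G$ be typical. Let $(Y_k,Z_k)$ be i.i.d., with $Y_k$ as in Stage 1 and $Z_k\mid Y_k\sim\N(0,\nu I+Y_k^\top\Gamma Y_k/d)$. Suppose that $s\to\infty$ and $s=O(\log d)$. There is an event $\mathcal T$ of probability $1-o(1)$, not depending on $x$, such that, uniformly over sets $\mathcal S$ of $j\le(d\Delta)^{9/10}$ pairs,
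\[
\PP\bigl(\mathcal T\cap\{|\hat a_e-A_e|\ge x\text{ for all }e\in\mathcal S\}\bigr)
\le\exp\Bigl(-(1-o(1))\frac{jx^2s}{(1+\nu)^2}\Bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:H}, and fix $\ell$ and $\eps\in(0,1)$. There are $\ell$-probe schemes, running in time polynomial in $d$ and $n$, with the following guarantees.
\begin{enumerate}
\item[(i)] If $s\to\infty$, then $|\hat G\sd G|\le d^2p\,e^{-(1-\eps)s}$ w.h.p.
\item[(ii)] If $s\ge(1+\eps)\log(dp)$, then $\hat G=G$ w.h.p.
\end{enumerate}
\end{theorem}

\subsection{The recovery thresholds}

\begin{corollary}\label{cor:sharp}
Assume \eqref{eq:H}, and fix $\ell$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] Some $\ell$-probe scheme makes $o(d^2p)$ errors w.h.p. if and only if $s\to\infty$.
\item[(ii)] If $s\to\infty$ and $s\le(1-\eps)\log(dp/\log d)$, then the smallest number of errors achievable w.h.p. is $d^2p\,e^{-(1+o(1))s}$.
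\item[(iii)] If $\log(dp)/\log\log d\to\infty$, then exact recovery has a sharp threshold at
\[
n_*=\frac{2}{\ell(\ell+1)}\,d^2(dp+\mu)^2\log(dp).
\]
The optimal success probability tends to $1$ for $n\ge(1+\eps)n_*$ and to $0$ for $n\le(1-\eps)n_*$.
\end{enumerate}
\end{corollary}

\section{Consequences for the Fourier statistic}

\subsection{The sample complexity of isotropic Gaussian probes}
The probes in \eqref{eq:phi} do not avoid the constant mode, and this has a further cost when $\mu\ll p$. Put
\[
n_{\mathrm F}=d^2(dp+\mu)^2\sqrt{1+p/\mu}\,\log d.
\]

\begin{theorem}\label{thm:fourier}
There are absolute constants $c,C>0$ for which the following hold under \eqref{eq:H}.
\begin{enumerate}
\item[(i)] If $n\le c\,n_{\mathrm F}$, then for every choice of $\eta>0$, every estimator based on $(Y_k,\langle Y_k,X_k\rangle)_{k\le n}$ satisfies $\PP(\hat G=G)\to0$. This includes every estimator based on $\varphi_n$.
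\item[(ii)] If $n\ge C\,n_{\mathrm F}$ and $0<\eta\le\mu/(nd^2)$, then some randomized estimator based on the function $\varphi_n$ equals $G$ w.h.p.
\end{enumerate}
\end{theorem}

The estimator in (ii) uses the whole function $\varphi_n$. It is not the plug-in estimator of \cite{GMTG}.

\subsection{Comparison with the Frobenius guarantee}
The bound \eqref{eq:source} concerns Frobenius error, so we also state our lower bounds in that loss.

\begin{corollary}\label{cor:frob}
\leavevmode
\begin{enumerate}
\item[(i)] Assume \eqref{eq:H}. If an estimator using one probe per sample has $d^{-1}\|\hat{\Sigma^{-1}}-\Sigma^{-1}\|_F=o(\sqrt p)$ w.h.p., then $n/(d^2\Delta^2)\to\infty$.
\item[(ii)] Let $p=1/2$, $\mu=d^{-8}$ and $n=d^7$. For every constant $C$, every $\eta$ and every estimator based on $\varphi_n$, the error bound in \eqref{eq:source} fails w.h.p., although its sample size condition holds.
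\end{enumerate}
\end{corollary}

\begin{remark}
For constant $p$, part (i) says that vanishing normalized Frobenius error requires $n\gg d^4$. So at most the logarithm can be removed from the sample size $d^4\log d$ of \cite{GMTG}. Part (ii) does not contradict \eqref{eq:source} for fixed $\mu$. The proof in \cite{GMTG} treats the sum of $\eta/(\lambda_j+\mu)$ over the Laplacian eigenvalues as bounded. The zero eigenvalue contributes $\eta/\mu\asymp p/\mu$, which is unbounded when $\mu\ll p$.
\end{remark}

\section{Detailed proofs}

\subsection{Proofs of Lemmas \ref{lem:typical} and \ref{lem:sub}}

\begin{proof}[Proof of Lemma \ref{lem:typical}]
Put $W=W(G)=A-p(J-I)$, $B=\diag(D_i-(d-1)p)$ and $\Lambda=I+tB$. Then
\begin{equation}\label{eq:prec}
\Gamma^{-1}=I+t(B-W)=\Lambda-tW,\qquad \Lambda_{ii}=t(D_i+\mu+p).
\end{equation}
We use the matrix Bernstein inequality \cite{Tropp}. For independent centered symmetric $d\times d$ matrices $M_a$ of norm at most $1$, and $v=\|\sum\E M_a^2\|$, it states that
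\[
\PP\Bigl(\Bigl\|\sum M_a\Bigr\|\ge x\Bigr)\le2d\exp\Bigl(-\frac{x^2}{2v+2x/3}\Bigr).
\]
It applies to $W=\sum_e(A_e-p)E_e$ with $v\le dp$. Each $B_{ii}$ and each $(W^2)_{ij}=\sum_kW_{ik}W_{kj}$ is a sum of independent bounded variables of total variance at most $dp$, so the scalar Bernstein inequality applies to these. With $\delta_0=\sqrt{\log d/(dp)}$, we get w.h.p.
\[
\|B\|+\|W\|+\max_{i,j}\bigl|(W^2)_{ij}-dp(1-p)1_{i=j}\bigr|=O(\delta_0dp).
\]
Since $t\,dp\le1$, this gives $\|\Gamma-I\|+\|\Lambda-I\|=O(\delta_0)$. Also $\|We_i\|^2=O(dp)$, so
\[
(W\Gamma W)_{ij}=dp(1-p)1_{i=j}+O(\delta_0dp).
\]
Substitute these estimates in the resolvent identity
\[
\Gamma=\Lambda^{-1}+t\Lambda^{-1}W\Lambda^{-1}+t^2\Lambda^{-1}W\Gamma W\Lambda^{-1}.
\]
The claims follow with $\delta$ a constant multiple of $\delta_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
(i) By the chi-square tail bound, $O(\Delta^2\log d)$ readings of the $i$-th coordinate of $\xi$ estimate $\Gamma_{ii}$ to within $t/4$, with failure probability at most $d^{-2}$. The monotone function $x\mapsto\Delta/(x+\mu+p)$ changes by $(1+o(1))t$ between $D_i$ and $D_i\pm1$. By Lemma \ref{lem:typical}, the best-fitting nonnegative integer is therefore $D_i$. Take a union bound over $i$.

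(ii) For two fresh samples $\xi,\xi'$, the variable $\langle e_i+e_j,\xi\rangle^2-\langle e_i-e_j,\xi'\rangle^2$ has mean $4\Gamma_{ij}$ and bounded variance. By Chebyshev's inequality, $O(\Delta^2)$ copies estimate $\Delta\Gamma_{ij}+p$ to within $1/4$ with probability at least $3/4$. Round the estimate.
\end{proof}

\subsection{A surrogate for the covariance}
We now prepare the proof of Theorem \ref{thm:lower}. The first lemma shows that a small diagonal correction linearizes the effect of changing one off-diagonal entry of a precision matrix.

\begin{lemma}[One corrected flip]\label{lem:flip}
Let $S$ be symmetric with $\|S-I\|\le1/2$, let $e=\{i,j\}$, and let $|\tau|\le1/12$. There are $\theta,\alpha_i,\alpha_j$ with $|\theta-\tau|,|\alpha_i|,|\alpha_j|\le8\tau^2$ such that
\[
(S+\theta SE_eS)^{-1}=S^{-1}-\tau E_e+\alpha_ie_ie_i^\top+\alpha_je_je_j^\top.
\]
\end{lemma}

\begin{proof}
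If $|\theta-\tau|\le8\tau^2$, then $|\theta|\le2|\tau|$ and $\|\theta E_eS\|\le1/4$. We have
\[
(S+\theta SE_eS)^{-1}=S^{-1}-\theta E_e+\theta^2E_eS(I+\theta E_eS)^{-1}E_e.
\]
The last term is symmetric, is supported on $\{i,j\}^2$, and has norm at most $2\theta^2\le8\tau^2$. By the intermediate value theorem, its $(i,j)$ entry equals $\theta-\tau$ for some $\theta$ in this interval. Let $\alpha_i,\alpha_j$ be its diagonal entries at that $\theta$.
\end{proof}

Let $m$ be as in Theorem \ref{thm:lower}, and set
\[
\sigma^2=\frac{mt^2}{d^2},\qquad \mathcal B=\bigl(d^{-2}\mathbb Z\cap[-2d,2d]\bigr)^d.
\]
Then $\log|\mathcal B|=O(d\log d)=O(m)$. For a graph $G'$ and $b\in\mathbb R^d$, define
\[
\Gamma(G',b)=\bigl(I+t(\diag(b)-W(G'))\bigr)^{-1},
\]
with the value $I$ if the inverse does not exist.

The next proposition approximates $\Gamma$ using a graph that is wrong in $m$ nearly uniform places. The approximation is good in mean square for every fixed choice of probes, which is what lets us handle adaptive schemes.

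\begin{proposition}\label{prop:surrogate}
For each typical $G$ there is a random triple $(F,b,R)$ with the following properties. Here $F$ is a set of $m$ pairs, $b\in\mathcal B$, and $R$ is a symmetric matrix with $\|R\|_F\le3\sigma\sqrt m$.
\begin{enumerate}
\item[(a)] $\PP(F=F_0)\le(3m/d^2)^m$ for every set $F_0$, and $\PP(e\in F)\le3m/d^2$ for every pair $e$.
\item[(b)] Uniformly over $\ell$ and over $V\in\mathbb R^{d\times\ell}$ with orthonormal columns,
\[
\E\bigl\|V^\top\bigl(\Gamma(G\sd F,b)-R-\Gamma\bigr)V\bigr\|_F^2\le(2+o(1))\,\ell(\ell+1)\sigma^2.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The flips.} Put $\rho=m/(d^2p)\to0$ and $K=\lceil\sqrt\rho\,dp\rceil$. We choose $m$ pairs in succession. A pair is \emph{available} if it has not been chosen and each of its endpoints lies in fewer than $K$ chosen pairs. At each step we choose an available pair uniformly at random. Let $F$ be the resulting set.

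At most $2m/K\le2\sqrt\rho\,d$ vertices ever lie in $K$ chosen pairs. So the number of available pairs is always at least
\[
N=\binom d2-m-2\sqrt\rho\,d^2=(1-o(1))\frac{d^2}2.
\]
A given set has probability at most $m!/N^m\le(m/N)^m$. A given pair is chosen with probability at most $m/N$. This proves (a).

\emph{The covariance process.} Let $\Gamma_0=\Gamma$. If $e$ is chosen at step $k$, apply Lemma \ref{lem:flip} to $\Gamma_{k-1}$, with $\tau=t$ if $e\notin G$ and $\tau=-t$ if $e\in G$. Let $\theta_{k,e}$ be the smallest value of $\theta$ that it provides, and set
\[
\Gamma_k=\Gamma_{k-1}+\theta_{k,e}\Gamma_{k-1}E_e\Gamma_{k-1}.
\]
Each row of $\Gamma_k^{-1}-\Gamma^{-1}$ has absolute sum at most $K(t+8t^2)\le2(\sqrt\rho+t)$. By induction, $\|\Gamma_k-I\|=o(1)$ uniformly over all steps and outcomes, so the lemma always applies.

By \eqref{eq:prec}, we have $\Gamma_m=\Gamma(G\sd F,b')$ for a vector $b'$ with $\max_i|b'_i|\le d+8Kt\le2d$. Let $b$ be a nearest point of $\mathcal B$. Then
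\begin{equation}\label{eq:round}
\|\Gamma(G\sd F,b)-\Gamma_m\|\le2t/d^2.
\end{equation}

\emph{The drift.} Write $\Gamma_m=\Gamma+R+M$, where $R$ is the sum of the conditional means of the increments and $M$ is a sum of martingale differences. Suppose that $N_k\ge N$ pairs are available at step $k$. The matrices $E_e$ are orthogonal, with $\|E_e\|_F^2=2$. So the $k$-th conditional mean has Frobenius norm at most
\[
\frac{\|\Gamma_{k-1}\|^2}{N_k}\Bigl\|\sum_{e\text{ available}}\theta_{k,e}E_e\Bigr\|_F
\le(1+o(1))\,t\sqrt{2/N_k}\le\frac{3t}d.
\]
Hence $\|R\|_F\le3mt/d=3\sigma\sqrt m$.

\emph{The martingale.} Let $U=\Gamma_{k-1}V$ have rows $u_1^\top,\dots,u_d^\top$. Then
\begin{align*}
\sum_e\|U^\top E_eU\|_F^2
&=\sum_{i<j}\bigl(2\|u_i\|^2\|u_j\|^2+2\langle u_i,u_j\rangle^2\bigr)\\
&\le\|U\|_F^4+\|U^\top U\|_F^2\le(1+o(1))(\ell^2+\ell).
\end{align*}
Martingale differences are orthogonal, so
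\[
\E\|V^\top MV\|_F^2\le(1+o(1))\frac{mt^2}{N}\ell(\ell+1)=(2+o(1))\,\ell(\ell+1)\sigma^2.
\]
After compression by $V$, the rounding error \eqref{eq:round} has Frobenius norm at most $2\sqrt\ell\,t/d^2=o(\ell\sigma)$. This proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We may assume that the scheme probes $\xi_k\sim\N(0,\Gamma)$. By conditioning on its randomness, we may assume that it is deterministic. By enlarging the span of the probes if necessary, we may assume that each $V_k$ has $\ell$ orthonormal columns. Thus the transcript is $z=(z_1,\dots,z_n)\in(\mathbb R^\ell)^n$, the matrix $V_k$ is a function of $z_1,\dots,z_{k-1}$, and $\hat G=\hat G(z)$. Let $\pi$ be the law of $G$, and put $\lambda=\log(d^2p/m)\to\infty$.

For a symmetric $\ell\times\ell$ matrix $S$, let $[S]$ be its Frobenius projection on the convex set of symmetric matrices within operator distance $\delta$ of $I$. For any symmetric $d\times d$ matrix $M$, define a probability density on transcripts by
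\[
q_M(z)=\prod_{k=1}^n\phi\bigl(z_k;[V_k^\top MV_k]\bigr),
\]
where $\phi(\cdot\,;S)$ is the $\N(0,S)$ density. For typical $G$, the true density is $q_\Gamma$.

Let $\Xi$ be an independent centered isotropic Gaussian element of the space of symmetric $d\times d$ matrices, with variance $\sigma_0^2=\sigma^2/\sqrt\lambda$ in each direction of unit Frobenius norm. For typical $G$, take $(F,b,R)$ from Proposition \ref{prop:surrogate}, independently of the transcript, and put
\[
\hat\Gamma=\Gamma(G\sd F,b)-R-\Xi.
\]
Let $\E'$ denote expectation over $(F,b,R,\Xi)$, with $G$ and $z$ held fixed. For $V$ with orthonormal columns, $\E'\|V^\top\Xi V\|_F^2=\binom{\ell+1}2\sigma_0^2$. So for every transcript,
\begin{equation}\label{eq:energy}
\sum_{k=1}^n\E'\|V_k^\top(\hat\Gamma-\Gamma)V_k\|_F^2\le(2+o(1))\,n\ell(\ell+1)\sigma^2=(4+o(1))\,ms.
\end{equation}

\emph{Step 1: the surrogate fits the transcript.} Fix a typical $G$. Put
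\[
S_k=V_k^\top\Gamma V_k,\qquad \hat S_k=[V_k^\top\hat\Gamma V_k],\qquad H_k=S_k^{1/2}\hat S_k^{-1}S_k^{1/2}-I.
\]
Then $\|H_k\|=O(\delta)$. The projection $[\,\cdot\,]$ is a contraction that fixes $S_k$, so
\[
\|H_k\|_F\le(1+O(\delta))\|V_k^\top(\hat\Gamma-\Gamma)V_k\|_F.
\]
Under the true law, $z_k=S_k^{1/2}g_k$, where $g_k\sim\N(0,I)$ is independent of the past. With $\bar H_k=\E'H_k$,
\[
\E'\log\frac{q_\Gamma(z)}{q_{\hat\Gamma}(z)}
=\frac12\sum_k\E'\bigl(\tr H_k-\log\det(I+H_k)\bigr)
+\frac12\sum_k\bigl(g_k^\top\bar H_kg_k-\tr\bar H_k\bigr).
\]
We have $\tr H_k-\log\det(I+H_k)\le(\frac12+O(\delta))\|H_k\|_F^2$. By \eqref{eq:energy}, the first term is at most $(1+o(1))ms$.

The matrix $\bar H_k$ is determined by $G$ and the past. So the second term is a martingale, with variance $\frac12\sum_k\E\|\bar H_k\|_F^2=O(ms)$. Since $s\le(1-\eps)\lambda$, Chebyshev's inequality shows that w.h.p.
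\begin{equation}\label{eq:good}
G\text{ is typical}\qquad\text{and}\qquad \E'\log\frac{q_\Gamma(z)}{q_{\hat\Gamma}(z)}\le(1-\eps/2)\,m\lambda.
\end{equation}

\emph{Step 2: a comparison law.} For every graph $G'$, define the density
\[
\bar q_{G'}(z)=\frac1{|\mathcal B|}\sum_{b'\in\mathcal B}\E_\Xi\,q_{\Gamma(G',b')-\Xi}(z).
\]
Put $\beta=m/d^2$. Let $\omega(\cdot\mid G',z)$ be the law of the graph obtained from $\hat G(z)$ by flipping pairs independently, with probability $1/2$ for pairs in $G'\sd\hat G(z)$ and probability $\beta$ for all others. Then
\[
Q(G,z)=\sum_{G'}\pi(G')\,\bar q_{G'}(z)\,\omega(G\mid G',z)
\]
is a probability density on pairs $(G,z)$.

\emph{Step 3: success is far more likely under $Q$.} Fix $(G,z)$ satisfying \eqref{eq:good}, and suppose that the error set $\mathcal E=G\sd\hat G(z)$ has at most $m$ elements. Write $G'=G\sd F$. Proposition \ref{prop:surrogate}(a) and Jensen's inequality give
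\begin{equation}\label{eq:jensen}
\log Q(G,z)\ge m\log\frac{d^2}{3m}+\E'\log\pi(G')+\E'\log\bar q_{G'}(z)+\E'\log\omega(G\mid G',z).
\end{equation}
We bound the three expectations in turn.

Each flip multiplies $\pi$ by at least $p(1-p)$. Since $p\le p_0$,
\[
\log\pi(G')\ge\log\pi(G)+m\log p-O(m).
\]

In $\bar q_{G'}$, keep only the term $b'=b$ and shift the Gaussian $\Xi$ by $R$. The shifted law has relative entropy $\|R\|_F^2/(2\sigma_0^2)\le5m\sqrt\lambda$ with respect to the original one. Changing measure and applying Jensen's inequality, we get
\[
\E'\log\bar q_{G'}(z)\ge\E'\log q_{\hat\Gamma}(z)-\log|\mathcal B|-5m\sqrt\lambda.
\]

The set $G'\sd\hat G(z)=\mathcal E\sd F$ has at most $2m$ elements. The part of $\mathcal E$ outside it is $\mathcal E\cap F$, and $\E'|\mathcal E\cap F|\le3m\beta$ by Proposition \ref{prop:surrogate}(a). Hence
\[
-\E'\log\omega(G\mid G',z)\le2m\log2+3m\beta\log\frac1\beta+\binom d2\log\frac1{1-\beta}=O(m).
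\]

Substituting these bounds and \eqref{eq:good} in \eqref{eq:jensen}, we obtain for large $d$
\[
\log\frac{Q(G,z)}{\pi(G)q_\Gamma(z)}\ge m\lambda-O(m\sqrt\lambda)-(1-\eps/2)m\lambda\ge\frac{\eps m\lambda}4.
\]
Since $Q$ has total mass one, the true probability that \eqref{eq:good} holds and $|\mathcal E|\le m$ is at most $e^{-\eps m\lambda/4}$. Together with Step 1, this proves the theorem.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}

\begin{proof}
We drop the index $k$ when discussing one sample. Wick's formula gives
\[
\E\,YY^\top\Gamma YY^\top=\ell(\ell+1)\Gamma+\ell(\tr\Gamma)I.
\]
Therefore $\E\hat a_{ij}=p+\Delta\Gamma_{ij}$, which is within $\delta$ of $A_{ij}$.

Fix signs $(\epsilon_e)_{e\in\mathcal S}$ and let $H=(2\sqrt j)^{-1}\sum_{e\in\mathcal S}\epsilon_eE_e$. Then $\tr H=0$ and $\|H\|_F^2=1/2$. Write $Z=S^{1/2}g$, where $S=\nu I+Y^\top\Gamma Y/d$ and $g\sim\N(0,I)$ is independent of $Y$. Define
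\[
T=\tr\bigl[Y^\top HY(ZZ^\top-(1+\nu)I)\bigr],\qquad
T_0=(1+\nu)\tr\bigl[Y^\top HY(gg^\top-I)\bigr].
\]
The entries of $Y^\top HY$ are centered Gaussian quadratic forms of bounded variance, so all their moments are bounded uniformly in $H$. Also $S\to(1+\nu)I$ in every $L^q$. H\"older's inequality gives $\E(T-T_0)^2=o(1)$. Hence
\[
\E T^2=2(1+\nu)^2\,\E\|Y^\top HY\|_F^2+o(1)=(1+\nu)^2\ell(\ell+1)+o(1).
\]

Let $r=(d\Delta)^{1/100}$. Let $\mathcal T_k$ be the event that all entries of $Y_k$ and $g_k$ are at most $r$ in absolute value, and let $\mathcal T=\bigcap_k\mathcal T_k$. The probability of $\mathcal T_k^c$ decays faster than every power of $d\Delta$. Since $n=O(d^2\Delta^2\log d)$, we have $\PP(\mathcal T)\to1$. The truncated variables $T_k1_{\mathcal T_k}$ are bounded by $O(\sqrt j\,r^6)$. By the Cauchy--Schwarz inequality, their mean differs from $\E T$ by $o(1/(d\Delta))$.

Suppose that $\epsilon_e(\hat a_e-A_e)\ge x$ for all $e\in\mathcal S$. Then
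\[
\frac1n\sum_k(T_k-\E T)\ge y,\qquad\text{where}\quad y=(x-\delta)\frac{\ell(\ell+1)\sqrt j}{d\Delta}.
\]
Our bound on $j$ gives $y\sqrt j\,r^6=o(1)$. By Bernstein's inequality for the truncated variables, this deviation occurs together with $\mathcal T$ with probability at most
\[
\exp\Bigl(-(1-o(1))\frac{ny^2}{2(1+\nu)^2\ell(\ell+1)}\Bigr)
=\exp\Bigl(-(1-o(1))\frac{jx^2s}{(1+\nu)^2}\Bigr).
\]
The union bound over the $2^j$ choices of signs is absorbed in the $o(1)$, because $s\to\infty$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:sharp}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a typical $G$. We first analyse the scheme of Section \ref{sec:scheme}, with $n$ and $s$ referring to Stage 1. Assume that $s\to\infty$ and $s\le2\log d$.

Each step in a test goes in the correct direction with probability at least $3/4$. Such a walk ever moves a distance $h$ in the wrong direction with probability at most $3^{-h}$. It moves a distance $h$ in the correct direction in expected time at most $2h$. Therefore:
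\begin{itemize}
\item a test of an edge errs with probability at most $e^{-3s}$, and uses $O(s+\log(1/p))$ queries on average;
\item a test of a non-edge errs with probability at most $p^3e^{-3s}$, and uses $O(s)$ queries on average.
\end{itemize}
Below, probabilities and expectations involving Stage 1 are restricted to the event $\mathcal T$ of Lemma \ref{lem:conc}.

\emph{Errors after Stage 2.} A pair decided wrongly without a test has $|\hat a_e-A_e|\ge1-\gamma$. For large $d$ this has probability at most $e^{-(1-2\gamma)s}$. There are at most $d^2p$ edges. A non-edge can be decided wrongly without a test only if $p>1/s$, and then there are at most $d^2\le d^2ps$ non-edges. Including the errors of the tests, the expected number of errors is $O(d^2ps\,e^{-(1-2\gamma)s})$. By Markov's inequality, w.h.p.
\begin{equation}\label{eq:stage2}
\text{Stage 2 leaves at most }d^2p\,e^{-(1-3\gamma)s}\text{ errors.}
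\end{equation}

\emph{Cost of Stage 2.} Each non-edge is tested with probability $o(1)$, so the non-edges use $o(d^2s)$ queries on average. If $p\le1/s$, the edges use $O(d^2p(s+\log(1/p)))=O(d^2)$ queries on average. If $p>1/s$, each edge is tested with probability $o(1)$, at an average cost of $O(s)$ queries. In either case Stage 2 uses $o(d^2s\Delta^2)=o(n)$ samples w.h.p.

\emph{Structure of the errors.} Now assume also that
\begin{equation}\label{eq:enough}
(1-4\gamma)s\ge\log(dp).
\end{equation}
By \eqref{eq:stage2}, Stage 2 leaves $o(d)$ errors w.h.p. Moreover, a test accepts a non-edge with probability at most $d^{-3}$. If $p\le1/s$, every accepted pair has been tested, so w.h.p. Stage 2 accepts no non-edge.

If $p>1/s$, we claim that w.h.p. the errors of Stage 2 form a forest. In this case $\log d\le\log(dp)+\log s\le(1-3\gamma)s$ for large $d$. Thus $d^2e^{-3s}\to0$, and w.h.p. all tests in Stage 2 are correct. Also $d\le(d\Delta)^{9/10}$, so Lemma \ref{lem:conc} applies to every cycle. The probability that some cycle has $|\hat a_e-A_e|\ge1-\gamma$ on all its pairs is at most
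\[
\sum_{j\ge3}d^je^{-(1-2\gamma)js}\le\sum_{j\ge3}e^{-\gamma js}\to0.
\]
This proves the claim.

\emph{Stage 3.} The degrees are learned correctly w.h.p. from $o(n)$ samples. For the analysis, generate in advance an infinite sequence of independent sweeps at each vertex $i$. Let $N_i$ be the index of the first entirely correct sweep. A sweep is entirely correct with probability at least $1-2dp\,e^{-3s}-d^{-2}\ge1/2$, so $\E N_i\le2$. A sweep uses $O(ds)$ queries on average.

By Wald's identity, the first $N_i$ sweeps at $i$ use $O(ds)$ queries and accept at most $2d^{-2}$ non-edges, both on average. So w.h.p. none of these sweeps, at any vertex, accepts a non-edge. On this event a repair at $i$ ends within $N_i$ sweeps and returns the true neighbourhood of $i$. Repairs therefore create no new errors. Each vertex is repaired at most once, and only if it touches an error of Stage 2. There are $o(d)$ such vertices, so the repairs use $o(d^2s\Delta^2)=o(n)$ samples w.h.p.

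When Stage 3 stops, every vertex has the correct degree. So every vertex touches equally many false edges and missing edges. If any error remains, the error set must then contain both a false edge and a cycle. We have excluded false edges when $p\le1/s$ and cycles when $p>1/s$. Hence $\hat G=G$ w.h.p.

\emph{A fixed budget.} Let $s'$ be the total normalized sample size allowed in the theorem. Run Stage 1 with $s=(1-\gamma)\min(s',2\log d)$, up to rounding, and stop with an arbitrary output if the budget runs out. Choose $\gamma$ so small that $(1-\gamma)(1-4\gamma)(1+\eps)>1$.

If $s'\ge(1+\eps)\log(dp)$, then \eqref{eq:enough} holds and we run all three stages. This proves (ii), and also (i) in this range. Otherwise $s'\le2\log d$ and we stop after Stage 2. Since $(1-\gamma)(1-3\gamma)>1-\eps$, part (i) follows from \eqref{eq:stage2}. The running time is polynomial in $d$ and the budget.
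\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
All the upper bounds follow from Theorem \ref{thm:upper}. For (i), a scheme with $o(d^2p)$ errors makes at most $m$ errors w.h.p. for some $m$ with $d\log d\le m=o(d^2p)$. This contradicts Theorem \ref{thm:lower} along any subsequence on which $s$ is bounded. For (ii), apply that theorem with $m=\lceil d^2p\,e^{-(1+\gamma)s}\rceil$ for an arbitrary fixed $\gamma\in(0,\eps)$. The hypothesis on $s$ ensures that $m\ge d\log d$. For (iii), take $m=\lceil d\log d\rceil$ and use $\log(dp/\log d)\sim\log(dp)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:fourier} and Corollary \ref{cor:frob}}

\begin{proof}[Proof of Theorem \ref{thm:fourier}]
(i) Rescaling the data reduces to $\eta=1$, and we may take the estimator to be deterministic. Fix a typical $G$. For one probe $Y$, put $g=\langle Y,\one\rangle/\sqrt d$ and $U=PY/\|PY\|$. The variables $g$, $U$ and $\|PY\|$ are independent. By \eqref{eq:split}, the conditional variance of the reading is
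\[
v=Y^\top\Sigma Y\ge\frac t2\bigl(\|PY\|^2+\Delta g^2/\mu\bigr).
\]
Let $v_e$ be the corresponding variance after the pair $e=\{i,j\}$ is flipped. Put $w=\Gamma(e_i-e_j)$. Then $w\perp\one$, $\|w\|\le2$ and $\Sigma(e_i-e_j)=tw$. The Sherman--Morrison formula gives $|v_e-v|\le2t^2\langle Y,w\rangle^2$. Hence
\[
\Bigl|\frac{v_e}v-1\Bigr|\le4t\langle U,w\rangle^2\Bigl(1+\frac{\Delta g^2}{\mu\|PY\|^2}\Bigr)^{-1}\le16t.
\]
We have $\E\langle U,w\rangle^4=O(d^{-2})$ and $\E\|PY\|\le\sqrt d$. Bounding the normal density by its maximum gives $\E(1+ag^2)^{-2}\le\min(1,a^{-1/2})$ for $a>0$. So $H_e=v/v_e-1$ satisfies
\[
\E H_e^2=O\Bigl(\frac{\min(1,\sqrt{d\mu/\Delta})}{d^2\Delta^2}\Bigr)=O\Bigl(\frac{\log d}{n_{\mathrm F}}\Bigr).
\]

Let $f_G$ be the density of all the data. One sample contributes $\frac12(H_e\zeta^2-\log(1+H_e))$ to $\log(f_G/f_{G\sd\{e\}})$, where $\zeta$ is standard normal and independent of $Y$. This contribution has mean and second moment $O(\log d/n_{\mathrm F})$, and so does its average over $e$. The samples are independent, so
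\[
\binom d2^{-1}\sum_e\log\frac{f_G}{f_{G\sd\{e\}}}
\]
has mean and variance $O(c\log d)$. For small $c$, it is at most $\frac12\log d$ w.h.p. On this event, Jensen's inequality gives
\[
\sum_{G'}\pi(G')f_{G'}\ge\binom d2p(1-p)\,d^{-1/2}\,\pi(G)f_G.
\]
The left side is a probability density. Integrating with $G$ equal to the output $\hat G$ yields
\[
\PP(\hat G=G)\le o(1)+\frac{\sqrt d}{\binom d2p(1-p)}\to0.
\]

(ii) The function $\varphi_n$ is the Fourier transform of the complex measure with an atom of mass $n^{-1}e^{\mathrm i\langle Y_k,X_k\rangle}$ at each $Y_k$. It therefore determines the probes and their phases, up to order. We have $\sum_k\E\langle Y_k,X_k\rangle^2\le n\eta d/\mu\le1/d$. So w.h.p. every reading has absolute value below $1$ and is determined by its phase. Put the recovered observations in random order and rescale to $\eta=1$.

Let $\kappa=\Delta/(d\mu)\le1+p/\mu$, and keep only the samples with $\kappa g^2\le1$. Each sample is kept with probability at least a constant times $(1+p/\mu)^{-1/2}$. For large $C$, at least $\lceil40d^2\Delta^2\log d\rceil$ samples remain w.h.p., and we use that many.

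For a retained sample, let $\tilde Y=PY+\tilde g\one/\sqrt d$, where $\tilde g$ is a fresh standard normal variable. Then $\tilde Y\sim\N(0,I)$, because the selection depends only on $g$. Given $Y$, the variable $\sqrt{\Delta/d}\,\langle Y,X\rangle$ is centered normal with variance $(PY)^\top\Gamma PY/d+\kappa g^2$. Add fresh Gaussian noise of variance $1-\kappa g^2+\tilde g^2/d$, and call the result $\tilde Z$. By \eqref{eq:split},
\[
\tilde Z\mid\tilde Y\sim\N\bigl(0,\,1+\tilde Y^\top\Gamma\tilde Y/d\bigr).
\]
Apply Lemma \ref{lem:conc} with $\ell=\nu=j=1$ and $x=1/2$. On $\mathcal T$, rounding $\hat a_e$ to $\{0,1\}$ fails with probability at most $d^{-5/2+o(1)}$. A union bound over the pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:frob}]
Round the entries of $-\hat{\Sigma^{-1}}$ above the diagonal to $\{0,1\}$. The resulting graph has at most $4\|\hat{\Sigma^{-1}}-\Sigma^{-1}\|_F^2$ errors. Part (i) now follows from Corollary \ref{cor:sharp}(i).

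In (ii), the bound \eqref{eq:source} would give $\|\hat{\Sigma^{-1}}-\Sigma^{-1}\|_F=O(\sqrt{\log d/d})$, and hence exact recovery. But $n_{\mathrm F}\asymp d^8\log d$ while $n=d^7$. By Theorem \ref{thm:fourier}(i), exact recovery has probability tending to zero.
\end{proof}

\end{document}
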